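# Efficient Estimation in Sparse CHIP and Block Models with Any Number of Communities, at Almost Every Density Above the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In many networks of timestamped events each node interacts with only a few others, so every method misclassifies a positive fraction of the nodes. We study how this affects parameter estimation. We consider bounded-degree block models with any fixed number of communities and smooth, positive edge-mark densities. These include the stochastic block model and the sparse Community Hawkes Independent Pairs (CHIP) model. Under mild regularity conditions, we prove *local asymptotic normality* at rate $\sqrt n$, with nonsingular information, at all but countably many densities above the threshold for partially recovering every community. This threshold is zero when the communities have distinct mean degrees. In symmetric models it is at most the information-theoretic threshold for weak recovery. For these two versions of CHIP, at the same densities, we obtain *asymptotically efficient estimators* and valid confidence regions. The efficient estimator evaluates the exact likelihood, which we do not know how to do in polynomial time.

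## 1 Introduction

Messages, calls and transactions are recorded as events with a sender, a receiver and a time. The CHIP model of Arastuie, Paul and Xu [1] describes such data by assigning each node to a hidden community. Each node pair then follows a Hawkes process whose parameters depend on the two communities. The fitted parameters are used to compare the activity and burstiness of groups, so we need to know how accurate they are.

The obstacle is that the communities must be estimated too. The end-to-end error bound in [1] exceeds the error for known communities by a factor of at least $n/k$, for $n$ nodes and $k$ blocks. Yet the simulations there show the faster rate even when the clustering is imperfect.

We study this question in the sparse regime, where the duration is fixed and the mean degree is bounded. A positive fraction of the nodes is then isolated, and the clustering error cannot vanish.

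Our main contributions are as follows.

1. We prove local asymptotic normality for regular sparse block models with any fixed $k$, at all but countably many densities above a partial recovery threshold (Theorem 2). At these densities, unknown communities cost only a constant factor in variance.
2. We show that the threshold is zero for blocks with distinct mean degrees, and at most the weak recovery threshold for symmetric models (Theorem 1).
3. For these two versions of sparse CHIP, above the threshold and outside the exceptional densities, we construct an efficient estimator and confidence regions (Theorem 3).

The proofs do not assume that belief propagation is optimal or has a unique fixed point.

## 2 Background

### 2.1 Hawkes Processes and CHIP

An exponential Hawkes process on $[0,T]$, started from an empty history, has intensity $\mu+\alpha\sum_{t_i<s}e^{-\beta(s-t_i)}$ at time $s$. In CHIP, labels $z_1,\dots,z_n$ are drawn independently from a distribution $\pi$ on $[k]$. Given the labels, the ordered pairs carry independent Hawkes processes. A pair with labels $(a,b)$ has positive parameters $(\mu_{ab},\alpha_{ab},\beta_{ab})$.

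In *sparse CHIP*, $T$ is fixed, $\mu_{ab}=\lambda_{ab}/n$, and $\theta=(\pi,\lambda,\alpha,\beta)$. In its *simplified* version, $\pi$ is uniform and there are only two parameter triples, one within blocks and one between blocks.

### 2.2 Local Asymptotic Normality

A model is *locally asymptotically normal* (LAN) at $\theta$ with information $I$ if, whenever $h_n\to h$,
$$\log\frac{dP_{\theta+h_n/\sqrt n}}{dP_\theta}=h^\top\Delta_n-\tfrac12h^\top Ih+o_P(1),\qquad \Delta_n\xrightarrow{d}\mathcal N(0,I).$$
If $I$ is invertible, $\mathcal N(0,I^{-1})$ is the best possible limit law of $\sqrt n(\hat\theta-\theta)$ in the local minimax sense [2]. An estimator is *efficient* if $\sqrt n(\hat\theta-\theta)=I^{-1}\Delta_n+o_P(1)$.

### 2.3 Related Work

Bickel, Choi, Chang and Zhang [3] proved LAN and efficiency for block models whose mean degree grows faster than $\log n$. There the labels can be recovered exactly and no information is lost. For Hawkes networks, Zhao et al. [4] extend the consistency results of [1] to dependent pairs.

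At bounded degree, subgraph counts give $\sqrt n$-consistent estimators under a nondegeneracy condition [5]. Cycle counts give consistent estimators for two symmetric blocks above the Kesten–Stigum threshold [6]. These results do not identify the optimal variance. Decelle et al. [7] proposed maximizing the likelihood by belief propagation. Its nontrivial fixed point is unique for two symmetric blocks [8], but with more blocks several fixed points are predicted to coexist [7]. To our knowledge, LAN at bounded degree has not been proved for a general number of blocks.

We use several earlier ideas:

- the missing information principle [9];
- decorrelation by revealing labels, known as pinning [10, 11];
- concentration of posterior statistics through side information [12];
- interpolation between system sizes [13, 14];
- the symmetry of linear response in belief propagation [15].

Our main new steps are a pinning lemma for *derivatives* of the posterior and its combination with this symmetry.

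## 3 The Sparse Marked Block Model

Labels are independent with law $\pi(\theta)$. Given the labels, each pair $(u,v)$ is independently *active*, with a mark in $dx$, with probability
$$\frac tn\,w_x(z_u,z_v;\theta)\,\nu(dx).$$
Otherwise it is inactive. Pairs are either ordered, or unordered with $w_x$ symmetric. We call the known multiplier $t>0$ the *density*. We observe the active pairs and their marks.

Write $\nu_{ab}(B)=\int_Bw_x(a,b)\,\nu(dx)$ for the finite mark measures, and let $R(x)=\max_{a,b}w_x(a,b)/\min_{a,b}w_x(a,b)$. We assume the following at the parameter $\theta$ under study.

- **(A1)** $\pi$ and $w$ are positive, $\pi$ is differentiable in $\theta$, and $\sqrt w$ is differentiable in $L^2(\nu)$. The limiting information per node with known labels, $I_c$, is positive definite.
- **(A2)** $\int\log^2R\,d\nu_{ab}<\infty$ for all $a,b$.
- **(A3)** Every permutation of the blocks that preserves $(\pi,w)$ at $\theta$ also preserves it near $\theta$.

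The model is *symmetric* if $\pi$ is uniform and $w_x(a,b)$ depends on $(a,b)$ only through whether $a=b$. Condition (A3) holds for symmetric families, and at any parameter with distinct mean degrees.

### 3.1 Relation to Other Models

With a single mark we obtain the stochastic block model. For CHIP, the mark of a pair is its nonempty event history $x=(t_1<\dots<t_l)$.

**Proposition 1.** *Sparse CHIP is within total variation $o(1)$ of a marked block model with $t=1$ that satisfies (A1) and (A2), locally uniformly in $\theta$. Changing the density to $t$ corresponds to replacing $\lambda$ by $t\lambda$.*

For $j=0,1,2$, let $B_j$ be the set of histories with $t_1\le T/3$ and no event in $(t_1,t_1+jT/3]$. In this marked model,
$$\nu_{ab}(B_j)=\frac{\lambda_{ab}T}{3}\exp\Big\{-\frac{\alpha_{ab}}{\beta_{ab}}\big(1-e^{-j\beta_{ab}T/3}\big)\Big\}.\tag{1}$$
These three numbers determine $(\lambda_{ab},\alpha_{ab},\beta_{ab})$ smoothly. Indeed, $j=0$ gives $\lambda_{ab}$, and the ratio of the other two exponents is $1+e^{-\beta_{ab}T/3}$.

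### 3.2 Estimation Procedure

Treating estimated labels as correct creates a bias that need not vanish. We instead use held-out pairs to build nearly unbiased estimates $Z_u(a)$ of $1\{z_u=a\}$. Fix a finite partition of the marks and directions into *cells*. For CHIP, use the partition generated by the direction and by $B_0,B_1,B_2$.

**Algorithm 1.** *Input:* the data, $k$, a fraction $\varepsilon\in(0,1)$, and a procedure for colouring the nodes.

1. Hold out each active pair with probability $\varepsilon$. Colour the nodes using the remaining network $G$.
2. Split the held-out pairs at random into two halves, and give each pair to a random one of its endpoints. Let the vectors $N_u$ and $N'_u$ count the pairs given to $u$ in the two halves, by cell and by colour of the other endpoint.
3. By least squares, fit the moments of a distribution with $k$ atoms $\hat\omega_1,\dots,\hat\omega_k$ to the empirical factorial moments of the $N_u$ up to order $2k$.
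4. Let $L_a(y)=\prod_{b\ne a}(y-\hat\omega_b)^\top(\hat\omega_a-\hat\omega_b)/|\hat\omega_a-\hat\omega_b|^2$. In multi-index notation, set
$$Z_u(a)=e^{|\hat\omega_a|_1}\,N'_u!\times\big(\text{coefficient of }y^{N'_u}\text{ in }L_a\big).$$
5. Compute
$$\tilde\pi_a=\frac1n\sum_uZ_u(a),\qquad \tilde\nu_{ab}(B)=\frac{\sum_{(u,v)\in G,\ x_{uv}\in B}Z_u(a)Z_v(b)}{(1-\varepsilon)\,n\,\tilde\pi_a\tilde\pi_b}.\tag{2}$$
Invert (1) and round to the grid of mesh $n^{-1/2}$ to obtain $\tilde\theta$.
6. Evaluate the log-likelihood of all the data at $\tilde\theta+h/\sqrt n$ for $h\in\{0,e_i,e_i+e_j\}$, where the $e_i$ are coordinate vectors. Interpolate by a quadratic. Return its maximizer $\hat\theta$ and the matrix $\hat I$ for which its Hessian is $-n\hat I$.

## 4 Theoretical Analysis of Estimators

### 4.1 Analysis of Estimated Community Assignments

A colouring $\hat z\in[k]^n$ has confusion matrix $Q_{ab}=n^{-1}\#\{u:z_u=a,\hat z_u=b\}$. It *partially recovers every block* if the smallest singular value of $Q$ exceeds a positive constant with probability tending to one. Let $t_*(\theta)$ be the infimum of the densities at which some procedure does this. The procedure may use $\theta$ and unlimited time.

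*Weak recovery* in a symmetric model means labelling a fraction $1/k+\delta$ of the nodes correctly up to permutation, for some $\delta>0$, with probability tending to one.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) If the blocks have distinct mean degrees, then $t_*=0$.*

*(ii) If the model is symmetric and weak recovery is possible at density $t_0$, then every block can be partially recovered at each $t>t_0$. For simplified CHIP, one procedure does this without knowing the parameters.*

For $k\ge5$, weak recovery is possible in part of the region below the Kesten–Stigum threshold [16, 17], where no polynomial-time algorithm is known. Part (ii) includes this region.

### 4.2 Analysis of the Likelihood

**Theorem 2.** *Fix $k$ and $\theta$ satisfying (A1)–(A3). For all but countably many $t>t_*(\theta)$, the marked block model at density $t$ is LAN at $\theta$, and its information satisfies $0\prec I\preceq I_c$.*

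The observed likelihood ratio is the posterior mean of the likelihood ratio with known labels. The theorem therefore reduces to a central limit theorem, *under the posterior*, for the known-label score.

To prove that limit theorem, we tilt the posterior by the score. The responses of the node marginals solve linearized belief propagation equations. These equations might have many solutions, but a reciprocity identity shows that all solutions with the same marginals give the same variance. The variance thus does not depend on the tilt, and the posterior law is Gaussian.

This argument needs weak hints about the labels, which we simulate from a slightly denser network. The exceptional densities are those at which an arbitrarily small increase in density adds a nonvanishing amount of information.

### 4.3 Analysis of Estimated Hawkes Process Parameters

**Theorem 3.** *Run Algorithm 1 in either of the following settings.*

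*(a) Sparse CHIP, where the numbers $\sum_b\pi_b(\lambda_{ab}+\lambda_{ba})$ are distinct, with the constant colouring.*

*(b) Simplified sparse CHIP, where weak recovery is possible at some density $t_0<1-\varepsilon$, with the colouring of Theorem 1(ii).*

*Then $\tilde\theta-\theta=O_P(n^{-1/2})$, up to relabelling the blocks. In setting (a), $\tilde\theta$ is computable in polynomial time. Outside a set of parameters that meets each ray $\{(\pi,t\lambda,\alpha,\beta):t>0\}$ in at most countably many points, the model is LAN, $\hat\theta$ is efficient, and*
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,I^{-1}),\qquad \hat I\xrightarrow{P}I,$$
*again up to relabelling.*

At these parameters, Wald confidence regions based on $(\hat\theta,\hat I)$ have asymptotically exact coverage. Setting (a) covers Lebesgue-almost every sparse CHIP parameter. All proofs are in the appendix.

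## 5 Conclusion

For regular sparse block models, partial recovery of every community suffices for classical likelihood asymptotics, apart from countably many densities on each ray.

There are several limitations. We do not locate the exceptional densities, although the first-order transitions predicted in [7] are natural candidates. We do not treat $t\le t_*$, growing $k$, or the long-duration regime of [1]. Finally, step 6 and the colouring of Theorem 1(ii) use exhaustive computation. We do not determine the smallest variance attainable in polynomial time.

## Appendix: Proofs

Seen from one endpoint, an active pair has an *oriented mark* $\xi$, which records its direction if pairs are ordered. We write $w_\xi(a,b)$ with the label of that endpoint first. Reversing $\xi$ transposes $w_\xi$ and preserves $\nu$.

In Sections A.3–A.6 we absorb $t$ into the $\nu_{ab}$ and take $\nu=\sum_{a,b}\nu_{ab}$. Then $\nu$ is finite, $w\le1$, and $\int\log^2R\,d\nu<\infty$. The matrix $c=\int w_\xi\,\nu(d\xi)$ is symmetric.

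A *hint* of strength $\eta$ about a label $a$ is a sample from
$$K(y\mid a)=(1-\eta)/k+\eta\,1\{y=a\}.$$
The matrix $K$ is invertible.

### A.1 Proof of Proposition 1

Drop the block indices. Put $g_i=\sum_{j<i}e^{-\beta(t_i-t_j)}$ and, with respect to Lebesgue measure,
$$w_x=\lambda\prod_{i=2}^l(\alpha g_i)\,\exp\Big\{-\frac\alpha\beta\sum_{i=1}^l\big(1-e^{-\beta(T-t_i)}\big)\Big\}.$$
This is $\lambda T$ times the density of one cascade started at a uniform time, which gives (1). The cascade is dominated by a Yule process of rate $\alpha$, so $l$ has an exponential tail.

Since $g_i\ge e^{-\beta T}$ for $i\ge2$, the CHIP density of $x$ is $(w_x/n)e^{O(l/n)}$. The two probabilities of inactivity differ by $O(n^{-2})$. Hence the squared Hellinger distance is $O(n^{-3})$ per pair and $O(1/n)$ in total.

The first two parameter derivatives of $\log w_x$ are $O(l)$, locally uniformly, and $\log R=O(l)$. This gives the differentiability in (A1), and also (A2). The smooth inversion of (1) gives $I_c\succ0$. ∎

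### A.2 Hints from Held-out Pairs

Let $G$ have density $t$ and the held-out pairs have density $\varepsilon\le1$. Replace $1-\varepsilon$ by $t$ in (2). Define vectors, indexed by cells $B$ and colours $j$, by
$$\omega_a=\frac\varepsilon4\Big(\sum_b\nu_{ab}(B)Q_{bj}\Big)_{B,j}.$$
Call the colouring *separating* if $\min_{a\ne a'}|\omega_a-\omega_{a'}|$ exceeds a positive constant with probability tending to one.

The constant colouring is separating when mean degrees are distinct. A colouring that partially recovers every block is separating whenever the cells distinguish the rows $w_\xi(a,\cdot)$. Such cells exist, because two identical rows would make two rows of $Q$ asymptotically proportional. For CHIP, the cells of Section 3.2 suffice by (1).

**Lemma 1.** *For a separating colouring there is a random permutation $\gamma$ with the following properties.*

*(a) For each fixed $B$, the estimates (2) have error $O_P(n^{-1/2})$ after relabelling by $\gamma$. This also holds under $\theta+h/\sqrt n$, with asymptotic tightness bounds independent of $h$.*

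*(b) For small $\eta$, one can compute $Y\in[k]^n$ that partially recovers every block. Up to a total variation error $C\varepsilon+o_\eta(1)$ as $n\to\infty$, the $Y_u$ are independent hints about $\gamma z_u$ given $(z,G,\gamma)$. Here $o_\eta(1)\to0$ as $\eta\to0$ with $\varepsilon$ fixed.*

*Proof.* Given $z$, $G$ and the colouring, couple the $N_u,N_u'$ with independent Poisson vectors of mean $\omega_{z_u}$. Each pair inactive in $G$ contributes $O(\varepsilon/n^2)$ to the expected number of discrepancies. Each pair active in $G$, and each omitted self-pair, contributes $O(\varepsilon/n)$. The total is $O(\varepsilon)$. Since all degrees are $O_P(\log n)$, discrepancies do not affect (a).

The empirical factorial moments equal the moments of $\sum_a\pi_a\delta_{\omega_a}$ up to $O_P(n^{-1/2})$. Suppose a $k$-atom distribution matches these moments with error $e$. Testing against $\prod_a|y-\omega_a|^2$ and against Lagrange polynomials shows that its atoms and weights converge as $e\to0$.

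The moment map also has injective derivative, because polynomials of degree $2k$ can take arbitrary values and gradients at $k$ distinct points. By compactness, the error in the atoms is uniformly $O(e)$. Thus
$$e_n:=\max_a|\hat\omega_{\gamma a}-\omega_a|=O_P(n^{-1/2}).$$

Let $Z^*_u$ be computed from the true atoms and the Poisson counts, and suppress $\gamma$. These variables are bounded and conditionally independent. By the Poisson formula, $Z_u^*(a)$ has conditional mean
$$e^{|\omega_a|_1-|\omega_{z_u}|_1}L_a(\omega_{z_u})=1\{z_u=a\}.$$
Also $|Z_u-Z^*_u|=O(e_n)$ away from discrepancies. With $Z^*$ in place of $Z$, the sums in (2) have conditional variance $O(n+\sum_u\deg(u)^2)=O_P(n)$. Their conditional means are the known-label counts. This proves (a). Under $\theta+h/\sqrt n$, separation persists by contiguity and the other bounds are uniform.

For (b), draw $Y_u=y$ with probability $1/k+\eta\big(Z_u(y)-k^{-1}\sum_aZ_u(a)\big)$. In the Poisson version, given $z$, $G$, the colouring and the $N_u$, the $Y_u$ are independent with laws $K(\cdot\mid\gamma z_u)+O(\eta e_n)$. Adding squared Hellinger distances bounds the total variation error by $O(\eta\sqrt n\,e_n)$. Finally, the confusion matrix has entries $\pi_aK(y\mid\gamma a)+o_P(1)$, so $Y$ partially recovers every block. ∎

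### A.3 A Pinning Lemma for Derivatives

Fix $\eta\in(0,1)$. Give each node an independent hint $Y_v$ and an independent uniform variable $U_v\in[0,1]$. Let $\mathcal F_p$ contain $p$, the network $G$, and the hints of the nodes with $U_v\le p$. Unless stated otherwise, $p$ is independent and uniform on $[0,1]$. Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for the mean and covariance given $\mathcal F_p$.

For a tuple $\mathbf v=(v_1,\dots,v_j)$ of distinct nodes, let $m_{\mathbf v}$ be the posterior law of its labels.

**Lemma 2.** *Let $X=X(z,G)$ be invariant under permutations of the nodes, with $EX^2=O(1)$. Put $\dot m_{\mathbf v}(\mathbf a)=\sqrt n\operatorname{Cov}(X,1\{z_{\mathbf v}=\mathbf a\})$. For fixed $j$, we have $E|\dot m_{\mathbf v}|^2=O(1)$ and*
$$m_{\mathbf v}=\bigotimes_im_{v_i}+o_P(1),\qquad \dot m_{\mathbf v}=\sum_im_{v_1}\otimes\dots\otimes\dot m_{v_i}\otimes\dots\otimes m_{v_j}+o_P(1).$$

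*Proof.* We may discard the hints at $\mathbf v$. Restoring them multiplies the posterior by a product of single-label functions bounded above and below, which preserves all three claims.

The number $i$ of remaining hints is uniform on $\{0,\dots,n-j\}$. By exchangeability, we may condition on $\mathcal G_i=\sigma(G,Y_1,\dots,Y_i)$ and take $\mathbf v=(i+1,\dots,i+j)$. Let $X_i=E[X\mid\mathcal G_i]$. If $\mathbf y$ denotes the next $j$ hints, then
$$\sqrt n\,(X_{i+j}-X_i)=\frac{(K^{\otimes j}\dot m_{\mathbf v})(\mathbf y)}{(K^{\otimes j}m_{\mathbf v})(\mathbf y)}.\tag{3}$$
The denominator is the conditional probability of $\mathbf y$. Since $\sum_iE(X_{i+j}-X_i)^2=O(1)$ and $K$ is invertible, the second moment bound follows.

Let $\mathbf z\in\{0,1\}^{nk}$ list all label indicators. Put $M_i=E[\mathbf z\mid\mathcal G_i]$ and $r_i=E[X\mathbf z\mid\mathcal G_i]-X_iM_i$. The bound for $j=1$ shows that $|r_i|$ is tight for uniform $i$. Writing $\Delta$ for a forward increment, we have
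$$\Delta r_i=d_i-\Delta X_i\,\Delta M_i,$$
where $d_i$ is a martingale difference. Since $\sum_iE|\Delta M_i|^2\le n$, Cauchy–Schwarz gives $\sum_iE|\Delta X_i||\Delta M_i|=O(\sqrt n)$. Also $E|r_n|=O(\sqrt n)$.

The function $F(r)=\sqrt{1+|r|^2}$ is convex and 1-Lipschitz. Telescoping therefore gives
$$\sum_iE\big[F(r_i+d_i)-F(r_i)-\nabla F(r_i)^\top d_i\big]=O(\sqrt n).$$
Each bracket is nonnegative. When $|r_i|\le A$ and $|d_i|\ge\delta$, it is at least $\frac12\delta^2(1+(A+\delta)^2)^{-3/2}$, in any dimension. Hence $|d_i|\to0$, and so $|\Delta r_i|\to0$, in probability for uniform $i$.

We also have $|\Delta M_i|=o_P(\sqrt n)$. By exchangeability of the unhinted nodes, a bounded number of further hints changes $m_v$ and $\dot m_v$ at another unhinted node by $o_P(1)$.

Now reveal $\mathbf y$ one entry at a time. Its conditional probability is $\prod_l(Km_{v_l})(y_l)+o_P(1)$, and the left side of (3) is
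$$\sum_l\frac{(K\dot m_{v_l})(y_l)}{(Km_{v_l})(y_l)}+o_P(1).$$
Every value of $\mathbf y$ has conditional probability bounded below, so both statements hold for all values. Multiply them and invert $K^{\otimes j}$. ∎

### A.4 Convergence of the Posterior Marginals

The next two lemmas use a slightly larger model. Split the nodes into $L\in\{1,2,3\}$ equal *rooms*. For $r\in[0,1]$, multiply activity probabilities by $g_{uv}=1+(L-1)r$ within rooms and by $g_{uv}=1-r$ between rooms. We allow $\eta=1$. We also allow $\mathcal F_p$ to contain *side information*, obtained by passing each label independently through a fixed finite channel.

Fix a room $A$, numbers $\delta>0$, $p\le1-\delta$ and $\kappa\le1/2$, and a vector $q\in[\kappa^2,1-\kappa^2]^k$. For each node in $W=\{v\in A:p<U_v\le p+\delta\}$, draw a bit with mean $q(Y_v)$. Let $\ell$ be minus the log-probability of these bits given $(\mathcal F_p,W)$. With $H_2$ the binary entropy, put
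$$\Psi_q=\frac1{|A|}\sum_{v\in A,\ U_v>p}H_2(q^\top Km_v).$$

**Lemma 3.** *There is a function $D=D_n$ with $\int_0^{1-\delta}D(p)^2dp\le\delta$ such that, for fixed $p$,*
$$E\Big|\Psi_q-\frac{(1-p)E\ell}{\delta|A|}\Big|\le C\log(1/\kappa)\Big(D(p)+\frac1{\delta\sqrt n}\Big).$$

*Proof.* Let $m_v^\circ(p)$ be the posterior of $z_v$ without its own hint, and put $D(p)^2=E|m^\circ_v(p+\delta)-m^\circ_v(p)|^2$. The integral bound follows because $m_v^\circ$ is a martingale of norm at most one.

Reveal the bits one at a time, and let $m_v'$ be the posterior of $z_v$ just before its bit is revealed. Then $\ell-\sum_{v\in W}H_2(q^\top Km'_v)$ is a sum of martingale differences of size $O(\log(1/\kappa))$. The earlier bits are randomizations of hints in $\mathcal F_{p+\delta}$, so
$$E[\,|m_v'-m_v|^2\mid v\in W]\le D(p)^2.$$
Moreover, $W$ samples the unhinted nodes of $A$ independently at rate $\delta/(1-p)$. These facts prove the inequality with $\ell$ in place of $E\ell$.

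It remains to bound the variance of $\ell$. Restoring a deleted node $u$ multiplies the posterior of the other labels by a function whose maximum-to-minimum ratio is at most $C\prod_{e\ni u}R(x_e)$. Deleting $u$ therefore changes $\ell$ by at most $C\log(1/\kappa)+\sum_{e\ni u}\log R(x_e)$.

Apply the Efron–Stein inequality to the groups of independent variables attached to a node and its pairs. Overlap between the groups is allowed, by the Hoeffding decomposition. By (A2), $\operatorname{Var}\ell\le Cn\log^2(1/\kappa)$. ∎

**Lemma 4.** *In the one-room model with any fixed side information, the conditional entropy $\mathcal H_n=n^{-1}H(z\mid G,\text{side information})$ converges.*

*Proof.* Consider $N=Ln$ nodes in $L\in\{2,3\}$ rooms. The entropy per node is $\mathcal H_N$ at $r=0$ and $\mathcal H_n$ at $r=1$. Add exact hints, with $p$ uniform on $[0,N^{-1/8}]$. This changes the entropy per node by $O(N^{-1/8})$.

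Differentiating the conditional entropy of $z_u$ in $p$ shows that $\int\sum_{v\ne u}\mathrm I(z_u;z_v\mid\mathcal F_p)\,dp\le\log k$, where $\mathrm I$ is mutual information. Pinsker's inequality then gives, on average over pairs,
$$E|m_{(u,v)}-m_u\otimes m_v|=O(N^{-7/16}).\tag{4}$$

Let $\Gamma^i$ be the empirical law of the $m_v$ in room $i$. Apply Lemma 3 with $\delta=N^{-1/4}$. By symmetry, $E\ell$ is the same for all rooms, so
$$E\Big|\int H_2(q^\top m)\,d(\Gamma^i-\Gamma^j)\Big|\le C\log(1/\kappa)N^{-1/16}.$$
Let $\phi(y)=y\log y$, which is $\frac12$-Hölder on $[0,1]$. Uniformly on that interval,
$$\phi(y)=-H_2(\kappa y)/\kappa+y(1-\log\kappa)+O(\kappa).$$
Also $E|\int m\,d\Gamma^i-\pi|=O(N^{-1/2})$. Use a grid of mesh $\kappa$ in $[\kappa,1]^k$, and take $\kappa$ to be a sufficiently small negative power of $N$. For some $b>0$, we obtain
$$E\sup_{q\in[0,1]^k}\Big|\int\phi(q^\top m)\,d(\Gamma^i-\Gamma^j)\Big|=O(N^{-b}).\tag{5}$$

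The derivative of the total entropy in one multiplier $g_{uv}$ is
$$-\frac1N\,E\int\big[\langle\phi(w_x)\rangle-\phi(\langle w_x\rangle)\big]\,\nu(dx)+O(N^{-2}),\tag{6}$$
where $w_x=w_x(z_u,z_v)$ and the posterior omits this pair. Including the pair changes the posterior by $O(1/N)$ in expected total variation.

The expectation of the first term in (6) is the same for all pairs. By (4), we may replace $\langle w_x\rangle$ by $m_u^\top w_xm_v$ at a polynomially small cost. For each $u$, the derivative $dg_{uv}/dr$ equals $L-1$ on its own room and $-1$ on each of the other $L-1$ rooms. The sum over $v$ therefore cancels up to the error (5). After decreasing $b$,
$$|\mathcal H_{Ln}-\mathcal H_n|=O(n^{-b}).$$

Summing a geometric series gives $|\mathcal H_{2^i3^jn}-\mathcal H_n|=O(n^{-b})$, uniformly in $i,j$. Formula (6) also gives $|\mathcal H_{n'}-\mathcal H_n|\le C(n'-n)/n$ for $n\le n'\le2n$: isolate the extra nodes and rescale the remaining multipliers.

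Consecutive numbers of the form $2^i3^j$ have ratio tending to one. Hence $\limsup_{n'}|\mathcal H_{n'}-\mathcal H_n|=O(n^{-b})$, and the sequence is Cauchy. ∎

We return to the setting of Section A.3.

**Lemma 5.** *The empirical law of the $m_v$ over unhinted nodes converges in probability to a law that depends only on $p$.*

*Proof.* The quantity $E\ell$ is the entropy of the bits given $(z,W)$, plus the decrease in the conditional entropy of $z$ caused by observing them. By Lemma 4, $E\ell/n$ converges for each $p$ and $\delta$.

Lemma 3 now gives functions $\psi_\delta$ with $\limsup_nE|\Psi_q-\psi_\delta(p)|=O(\sqrt\delta)$. They are Cauchy in $L^1$ as $\delta\to0$. Thus $\Psi_q$ converges in probability to a function of $p$.

Expand $H_2(q^\top Km)$ around $q=(\frac13,\dots,\frac13)$. No derivative of $H_2$ vanishes at $\frac13$, and $K$ is invertible. The limits of the $\Psi_q$ therefore determine all moments of $m$. ∎

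### A.5 A Reciprocity Identity

Fix $p$, a function $f$ on $[k]$, and a bounded function $s_\xi(a,b)$ that is transposed when $\xi$ is reversed.

A *state* is a pair $(m,\rho)$, where $m$ is a positive probability vector and $\rho\in\mathbb R^k$ satisfies $m^\top\rho=0$. Put $\dot m(a)=m(a)\rho(a)$. Consider laws $\Pi$ on states with $\int m\,d\Pi=\pi$ and $\int|\dot m|^2d\Pi<\infty$, and write $\dot\pi=\int\dot m\,d\Pi$.

Build a random star as follows. Draw a root label $a_0\sim\pi$ and, with probability $p$, a hint $y$. Draw a Poisson process of points $(\xi_i,m_i,\rho_i)$ with intensity $(w_\xi m)(a_0)\,\nu(d\xi)\,\Pi(dm,d\rho)$. The output state is
$$m(a)\propto\pi_aK(y\mid a)\,e^{-(c\pi)(a)}\prod_i(w_{\xi_i}m_i)(a),\qquad \rho=f-c\dot\pi+\sum_i\chi_i+\text{const},\tag{7}$$
where the factor $K$ is omitted if there is no hint, and
$$\chi_i(a)=\frac{\sum_bw_{\xi_i}(a,b)m_i(b)\,[s_{\xi_i}(a,b)+\rho_i(b)]}{(w_{\xi_i}m_i)(a)}.$$
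The output $m$ is the posterior of $a_0$. We call $\Pi$ a *fixed point* if the output has law $\Pi$.

An *edge* consists of a mark and two states, with measure
$$d\mathcal E=(m^1)^\top w_\xi m^2\;\nu(d\xi)\,\Pi(dm^1,d\rho^1)\,\Pi(dm^2,d\rho^2).$$
This measure is invariant under reversal. Let $E_e$ and $\operatorname{Cov}_e$ refer to labels $(a,b)$ with law proportional to $m^1(a)w_\xi(a,b)m^2(b)$. Put
$$\rho_e=s_\xi(a,b)+\rho^1(a)+\rho^2(b),\qquad \bar\rho_e=E_e[\rho_e\mid a].$$

At a fixed point, the Mecke formula turns an expected sum over the points of the star into an integral against $\mathcal E$. State 2 is the chosen point, and state 1 is the output without it. The full output $m$ is then the marginal law of $a$, and the full output $\rho$ is $\bar\rho_e$ up to a constant. Define
$$v(\Pi)=\int\operatorname{Cov}_m(f,\rho)\,d\Pi+\frac12\int\operatorname{Cov}_e(s,\rho_e)\,d\mathcal E .$$

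**Lemma 6.** *If two fixed points $\Pi,\Pi'$ give $m$ the same law, then $v(\Pi)=v(\Pi')$, and this value is finite.*

*Proof.* We first show that $O=\max\rho-\min\rho+2\|s\|_\infty$ is square integrable. The oscillation of $\chi_i$ is at most $O_i$. It is also at most $2\|s\|_\infty+2R(\xi_i)|\dot m_i|_1$.

Choose $A$ with $\nu(R>A)<1$. Use the first bound when $R(\xi_i)>A$, and the second otherwise. The intensity of the star is at most $\nu\otimes\Pi$, so $O$ is stochastically dominated by $B+\sum_{i\le J}O_i$. Here $B\in L^2$, $J$ is Poisson with mean less than one, the $O_i$ are copies of $O$, and all these variables are independent.

Iterating, $O$ is dominated by a sum of independent copies of $B$ over a subcritical Poisson branching tree. Hence $O\in L^2$, and all integrals below converge absolutely.

Next consider the laws of $(m,\rho,\rho')$ with marginals $\Pi$ and $\Pi'$. They form a nonempty, convex, weakly compact set. Running both recursions on the same star maps this set continuously into itself. By the Schauder–Tychonoff theorem there is a joint fixed point, under which we take expectations.

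Take the covariance of the second equation in (7) with $\rho'$, and use the Mecke formula. Since $\chi=\bar\rho_e-\rho^1$,
$$E\operatorname{Cov}_m(\rho,\rho')=E\operatorname{Cov}_m(f,\rho')-\dot\pi^\top c\,\dot\pi'+\int\big[\operatorname{Cov}_e(\bar\rho_e,\bar\rho_e')-\operatorname{Cov}_e(\rho^1,\rho_e')\big]d\mathcal E.$$
By reversal symmetry,
$$\int\operatorname{Cov}_e(\rho^1,\rho'_e)\,d\mathcal E=\frac12\int\operatorname{Cov}_e(\rho_e-s,\rho_e')\,d\mathcal E.$$
Combining the two displays gives
$$v(\Pi')=E\operatorname{Cov}_m(\rho,\rho')+\dot\pi^\top c\,\dot\pi'+\int\Big[\frac12\operatorname{Cov}_e(\rho_e,\rho'_e)-\operatorname{Cov}_e(\bar\rho_e,\bar\rho'_e)\Big]d\mathcal E.$$
The right side is symmetric in the two solutions, so it also equals $v(\Pi)$. ∎

### A.6 A Central Limit Theorem under the Posterior

**Proposition 2.** *Suppose $s(a,b)\in L^2(\nu_{ab})$ for all $a,b$, and let*
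$$S=\sum_uf(z_u)+\sum_{(u,v)\text{ active}}s_{x_{uv}}(z_u,z_v),\qquad X=\frac{S-ES}{\sqrt n}.$$
*There is a function $v(p)$ such that the law of $X-\langle X\rangle$ given $\mathcal F_p$ converges weakly, in probability, to $\mathcal N(0,v(p))$.*

*Proof.* The second sum has variance at most $Cn\sum_{a,b}\int s^2d\nu_{ab}$. By $L^2$ approximation, we may therefore assume that $s$ is bounded and vanishes when $R>A$, for some $A$.

Every exponential moment of $X$ is then bounded. Indeed, given $z$, the second sum has independent bounded terms with total variance $O(n)$, and $E[S\mid z]$ has bounded differences. Exponential moments are also bounded for $\zeta=\sqrt n(\hat\pi-\pi)$, where $\hat\pi$ lists the block frequencies.

Fix $\tau\in\mathbb R$. A subscript $\tau$ refers to the posterior tilted by $e^{\tau X}$. We show that $V_n=\operatorname{Var}_\tau(X)$ has a limit that does not depend on $\tau$.

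**Step 1: tilting.** For any function $g$ of the labels,
$$\langle g\rangle_\tau-\langle g\rangle=\frac{\operatorname{Cov}(e^{\tau X},g)}{\langle e^{\tau X}\rangle},\qquad \operatorname{Cov}_\tau(X,g)=\frac{\operatorname{Cov}(Xe^{\tau X},g)-\langle X\rangle_\tau\operatorname{Cov}(e^{\tau X},g)}{\langle e^{\tau X}\rangle}.\tag{8}$$
The coefficients have bounded moments of all orders, since $1/\langle e^{\tau X}\rangle\le\langle e^{-\tau X}\rangle$.

Keep $m_v$ for the untilted marginal. Put $\dot m_v(a)=\operatorname{Cov}_\tau(S,1\{z_v=a\})$ and $\rho_v=\dot m_v/m_v$. Conditioning on the other labels shows that $1/m_v(a)\le C\prod_{e\ni v}R(x_e)$, which is tight.

By Lemma 2 and (8), $n^{-1}\sum_v|\dot m_v|^2$ is tight, and the following hold for a tuple of fixed size.

- **(F1)** Its tilted law is $\bigotimes_im_{v_i}+o_P(1)$.
- **(F2)** Conditioning on labels $\mathbf b$ at the tuple changes $\langle S\rangle_\tau$ by $\sum_i\rho_{v_i}(b_i)+o_P(1)$.
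- **(F3)** This conditioning changes the tilted mean of any fixed polynomial in $(X,\zeta)$ by $o_P(1)$.

**Step 2: uniform integrability.** We have $V_n=n^{-1}\sum_uJ_u$, where
$$J_u=\operatorname{Cov}_\tau\Big(S,\ f(z_u)+\frac12\sum_{e\ni u}s_e\Big).$$
We claim that $J_u$ is bounded in $L^{3/2}$.

Suppose the pair $e$ has a mark $x$ with $R(x)\le A$. Use a superscript 0 for the network in which $e$ is made inactive. The two posteriors differ by a tilt depending on the endpoint labels, with maximum-to-minimum ratio at most $2A$. Also $X=X^0+s_e/\sqrt n$. For $F(y)=e^{\tau y}$ or $F(y)=ye^{\tau y}$, it follows that
$$\sqrt n\,|\operatorname{Cov}(F(X),s_e)|\le C\sqrt n\sum_{\mathbf a}\big|\operatorname{Cov}^0(F(X^0),1\{z_e=\mathbf a\})\big|+C\big\langle e^{(|\tau|+1)|X^0|}\big\rangle^0.$$
On the event that $e$ has a mark in $dx$, the law of the modified data is at most $2\nu(dx)/n$ times the original law. Lemma 2 therefore gives $E\sum_{e\ni u}n\operatorname{Cov}(F(X),s_e)^2=O(1)$. The claim follows from (8) and Hölder's inequality, because the degree has bounded moments.

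**Step 3: adding a node.** Delete a node $u$, and use a superscript $-$ for the remaining system. Steps 1 and 2 apply to this system as well.

Let $v_1,\dots,v_j$ be the neighbours of $u$, and let $v_0$ be a further uniformly chosen node. Their number is tight, and they are distinct with high probability. Given the remaining system, each specified set of $j$ neighbours has probability $O(n^{-j})$. Hence (F1)–(F3) hold for this tuple.

When $z_u=a$, the inactive pairs at $u$ contribute the likelihood factor
$$\exp\big\{-(c\pi)(a)-(c\zeta^-)(a)/\sqrt n+O((1+j)/n)\big\}.\tag{9}$$
By (F1), both the tilted and the untilted law of the labels $(a,b_0,\dots,b_j)$ are within $o_P(1)$ of the law proportional to
$$\pi_aK(y\mid a)\,e^{-(c\pi)(a)}\,m^-_{v_0}(b_0)\prod_{i\ge1}w_{\xi_i}(a,b_i)\,m^-_{v_i}(b_i).$$

Given these labels, expand (9) to first order. By (F3), it shifts the tilted mean of $S^-$ by
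$$-\operatorname{Cov}_\tau^-\big(X^-,(c\zeta^-)(a)\big)+o_P(1)=-(c\dot\pi_n)(a)+o_P(1),$$
where $\dot\pi_n=n^{-1}\sum_v\dot m_v^-$. Together with (F2), this shows that the conditional tilted mean of $S$ is, up to a term independent of these labels,
$$f(a)-(c\dot\pi_n)(a)+\rho^-_{v_0}(b_0)+\sum_{i\ge1}\big[s_{\xi_i}(a,b_i)+\rho^-_{v_i}(b_i)\big]+o_P(1).$$
Thus the state of $u$ is asymptotically given by (7), and the state of $v_0$ changes by $o_P(1)$. By (F3) and (9), we also have $V_n-V_n^-=o_P(1)$.

**Step 4: passing to the limit.** Let $\Pi_n$ be the empirical law of the states, recording also whether each node has a hint. Take a subsequence along which $(p,\Pi_n,V_n)$ converges in law to $(p,\Pi,V)$. By Step 3, the system without $u$ has the same limit. Tightness of $n^{-1}\sum_v|\dot m_v|^2$ gives $\int|\dot m|^2d\Pi<\infty$ and the joint convergence $\dot\pi_n\to\dot\pi$.

Pairwise factorization and Chebyshev's inequality show that the empirical law of $(z_v,m_v,\rho_v)$ converges to $m(a)\,\Pi(dm,d\rho)$. In particular, $\int m\,d\Pi=\pi$. The star at $u$ therefore converges, conditionally on $(p,\Pi,V)$, to the Poisson star of Section A.5.

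Let $\Xi$ be a bounded continuous function of $(p,\Pi_n,V_n)$, and let $g$ be a bounded continuous function of a state. Exchangeability gives
$$E[\Xi\,g(\text{state of }u)]=E\Big[\Xi\int g\,d\Pi_n\Big],\qquad E[\Xi J_u]=E[\Xi V_n].$$
In the limit, the first identity says that $\Pi$ is almost surely a fixed point. By Step 2 and the Mecke formula, the second says that $V=v(\Pi)$ almost surely.

Lemma 5 determines the law of $m$ at unhinted nodes as a function of $p$. By (7), its law at hinted nodes is obtained from this by one Bayes update. So the law of $m$ under $\Pi$ depends neither on the subsequence nor on $\tau$. Lemma 6 gives $V_n\to v(p)$ in probability, with the same $v$ for every $\tau$.

Finally, $V_n$ is the second derivative of $\tau\mapsto\log\langle e^{\tau X}\rangle$, and it is bounded in $L^2$ locally uniformly in $\tau$. Integrating twice,
$$\log\langle e^{\tau X}\rangle=\tau\langle X\rangle+\tfrac12\tau^2v(p)+o_P(1).$$
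Convergence of moment generating functions completes the proof. ∎

### A.7 Proof of Theorem 1

For (i), apply Lemma 1(b) with the constant colouring, at any positive density.

For (ii), hold out a fraction $n^{-1/16}$ of the active pairs. Suppose temporarily that we have exact hints, with $p$ uniform on $[0,n^{-1/8}]$. Apply Lemma 3 to the remaining network, with one room and $\delta=n^{-1/4}$. Its constants are uniform over bounded densities.

By symmetry, $E\ell$ is unchanged when the coordinates of $q$ are permuted. As in Lemma 5, every limit $\Gamma$ of the empirical law of the $m_v$ is therefore almost surely permutation invariant.

Weak recovery and (4) imply $\int\max_am(a)\,d\Gamma\ge1/k+\delta_0$ for some constant $\delta_0>0$. Colour each node $v$ by an independent sample from $m_v$. By (4), the limiting confusion matrix is $\int mm^\top d\Gamma$. Its eigenvalues are $1/k$ and
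$$\frac1{k-1}\int|m-\pi|^2d\Gamma\ge\frac{\delta_0^2}{k-1}.$$

Now try all possible values of the hints. With high probability, this produces a list of $e^{O(n^{7/8})}$ colourings that contains the one just described.

Choose $B$ on which the within-block and between-block mark measures differ. Then $A=(\nu_{ab}(B))_{a,b}$ is invertible. For each colouring, the normalized counts of held-out pairs with marks in $B$ estimate $Q^\top AQ$. By Bernstein's inequality, an error of any fixed size has probability $e^{-\Omega(n^{15/16})}$. The estimates are thus consistent uniformly over the list.

Select the colouring whose estimate has the largest least singular value. The least singular value of its $Q^\top AQ$ is bounded below, and hence so is that of its $Q$.

For simplified CHIP with unknown parameters, form the list at every point of a grid of mesh $n^{-2}$ in $[1/n,n]^6$. One grid point gives a joint law of labels and data within total variation $o(1)$ of the truth. Maximize also over $B\in\{B_0,B_1,B_2\}$, at least one of which makes $A$ invertible by (1). ∎

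### A.8 Proof of Theorem 2

**Known labels.** Let $\Lambda_t(h)$ be the likelihood ratio of $(z,G)$ for $\theta+h/\sqrt n$ against $\theta$. By (A1), the standard expansion under differentiability in quadratic mean [2] applies to the labels and to the conditionally independent pairs. For $h_n\to h$,
$$\log\Lambda_t(h_n)=h^\top S_n-\tfrac12h^\top I_ch+o_P(1),\qquad S_n\xrightarrow{d}\mathcal N(0,I_c).$$
The compensator of the pair scores is quadratic in the block frequencies. Linearizing it at $\pi$ costs $o_P(1)$. We may therefore take $h^\top S_n$ to have the form of $X$ in Proposition 2.

The variables $\Lambda_t(h)$ have mean one, as does their limit, so they are uniformly integrable. Couple different densities by thinning. The same expansion gives
$$\limsup_nE|\Lambda_t(h_n)-\Lambda_{t+\varepsilon}(h')|\to0\quad\text{as }\varepsilon\to0,\ h'\to h.\tag{10}$$

**With hints.** Put $L(h)=E[\Lambda_t(h)\mid G]$ and $L^\eta(h)=E[\Lambda_t(h)\mid\mathcal F_p]$. Their logarithms are tight. Proposition 2 and uniform integrability give
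$$\log L^\eta(h)=h^\top\langle S_n\rangle-\tfrac12\big(h^\top I_ch-v_h(p)\big)+o_P(1),$$
where $v_{\tau h}=\tau^2v_h$.

Since $E[L^\eta(\tau h)\mid p]=1$ for all $\tau$, every limit of $h^\top\langle S_n\rangle$ is centred Gaussian given $p$, with variance $h^\top I_ch-v_h(p)$. Thus $\langle S_n\rangle$ has a conditional limit $\mathcal N(0,I_p^\eta)$, where $0\preceq I^\eta_p\preceq I_c$.

Let $\mathcal L(I)$ denote the law of $(h^\top\Delta-\frac12h^\top Ih)_h$, indexed by rational $h$, with $\Delta\sim\mathcal N(0,I)$. We have shown that $(\log L^\eta(h))_h$ has conditional limit $\mathcal L(I^\eta_p)$. In particular, $E\sqrt{L^\eta(h)}$ converges to some number $b_\eta(t,h)$.

**Removing the hints.** Let $a_n(t,h)=E\sqrt{L(h)}$ and $a(t,h)=\limsup_na_n(t,h)$. These Hellinger affinities are nonincreasing in $t$, by thinning. Exclude the discontinuities of $a(\cdot,h)$ for all rational $h$. This is the countable exceptional set. Fix any other $t>t_*$.

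Jensen's inequality gives $\liminf_na_n(t,h)\ge b_\eta(t,h)$. For a reverse bound, start from a network of density $t+\varepsilon$ and construct $Y$ by Lemma 1(b).

Let $\mathfrak S$ be the group of block permutations preserving the model at $\theta$. Choose finitely many sets $B$ such that the stabilizer of $(\pi,\nu_{ab}(B))$ is $\mathfrak S$. By matching the estimates of Lemma 1(a) to their values at $\theta$, we can relabel $Y$ so that $\gamma\in\mathfrak S$ with high probability.

Next apply an independent uniform element $\gamma_0\in\mathfrak S$ to $Y$. The pair $(\gamma_0\gamma z,G)$ has the original law, up to $o(1)$. By (A3), this relabelling leaves $\Lambda_t(h)$ unchanged. Hence $(\Lambda_t(h),G,Y)$ is within total variation $C\varepsilon+o_\eta(1)$ of its law with true hints at all nodes.

Hellinger affinity is uniformly continuous in total variation and cannot decrease under data processing. Uniform integrability and (10) therefore give
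$$\liminf_{\eta\to0}b_\eta(t,h)\ge a(t+\varepsilon,h)-o_\varepsilon(1).$$
Let $\varepsilon\to0$. By continuity of $a$ at $t$, we obtain $a_n(t,h)\to a(t,h)$ and $b_\eta(t,h)\to a(t,h)$.

Since $L=E[L^\eta\mid G]$,
$$E\frac{(\sqrt{L^\eta}-\sqrt L)^2}{2\sqrt L}=E\sqrt L-E\sqrt{L^\eta}.$$
It follows that $\log L(h)-\log L^\eta(h)\to0$ in probability, as $n\to\infty$ and then $\eta\to0$.

**The limit.** The variables $L(h)$ are independent of $p$. Every subsequential limit law of $(\log L(h))_h$ is therefore a limit of laws $\mathcal L(I^\eta_p)$. By compactness, it equals $\mathcal L(I)$ for some $0\preceq I\preceq I_c$. The identity $a(t,h)=e^{-h^\top Ih/8}$ shows that $I$ does not depend on the subsequence.

Set $(\Delta_n)_i=\log L(e_i)+I_{ii}/2$. This gives the LAN expansion for rational $h$, and (10) extends it to all $h_n\to h$.

**Nonsingularity.** Suppose $h^\top Ih=0$ for some $h\ne0$. Then $P_{\theta+\tau h/\sqrt n}$ and $P_\theta$ have vanishing total variation distance for every fixed $\tau$.

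Since $I_c\succ0$, either $\pi$ or some $\nu_{ab}(B)$ has nonzero derivative along $h$. The two vectors $(\pi,\nu_{ab}(B))$ are then at distance of order $|\tau|/\sqrt n$. No relabelling reduces this distance, because a permutation either fixes the vector at $\theta$ or moves it by a constant. For large $\tau$, Lemma 1(a) distinguishes the two models with small error, a contradiction. ∎

### A.9 Proof of Theorem 3

By Proposition 1, it suffices to work in the marked model. Its local likelihood ratios differ from those of CHIP by $o_P(1)$.

The colouring is separating in both settings. Lemma 1(a) and the smooth inversion of (1) give $\tilde\theta-\theta=O_P(n^{-1/2})$. Step 3 is an optimization in fixed dimension, for which a polynomial-size grid is sufficiently accurate. This gives the running time in setting (a).

Theorems 1 and 2 give LAN with $I\succ0$ at all but countably many of the relevant points on each ray. Fix such a point, and undo the relabelling.

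Step 6 is Le Cam's construction [2]. With probability arbitrarily close to one, the rounded $\tilde\theta$ lies in a deterministic set of bounded size within $O(n^{-1/2})$ of $\theta$. The LAN expansion therefore holds simultaneously at all the interpolation points.

As a function of $h=\sqrt n(\theta'-\theta)$, the fitted quadratic equals $h^\top\Delta_n-\frac12h^\top Ih$, up to a constant and $o_P(1)$ errors in its coefficients. Hence $\hat I\to I$ in probability and $\sqrt n(\hat\theta-\theta)=I^{-1}\Delta_n+o_P(1)$. ∎
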